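\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Ed}{\E_{\delta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eid}{\epsilon^{\mathrm{id}}}
\newcommand{\ew}{\epsilon^{\mathrm{w}}}
\newcommand{\eb}{\epsilon^{\mathrm{b}}}
\newcommand{\ebeta}{\epsilon^{\beta}}
\newcommand{\epsm}{\epsilon^{\mathrm{m}}}
\newcommand{\ef}{\epsilon^{\mathrm{f}}}
\newcommand{\Ai}{\hat A^{(i)}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\hth}{\hat\theta}
\newcommand{\rgt}{\rho_{\mathrm{gt}}}
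\newcommand{\cgt}{c_{\mathrm{gt}}}
\newcommand{\cv}{c_{\mathrm{v}}}
\newcommand{\chw}{c_{\mathrm{HW}}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of the Tracking Bound for\\ Cooperative Learning of Shared Latent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents that learn the common linear dynamics of their hidden cost parameters from a finite record of noisy gradients, and then follow the minimizer of the total cost by forecasting. Tripathi and Raissi bounded the expected tracking error of each agent. We give a short, self-contained proof of their theorem and of the estimates on which it rests. One weighted sum of three errors contracts at every step of gradient tracking, over the whole original range of step sizes, so no spectral analysis is needed. The identification error is read off the estimating equation after one Chernoff bound. The proof gives explicit constants and does not use the original stability hypothesis on the learned dynamics.
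\end{abstract}

\section{Introduction}

Many decisions in control and signal processing minimize a cost that changes while the decision is being computed \citep[see][]{Sim20}. When measurements of the cost stop, the minimizer can be followed only through a model of its motion. \citet{TR26} show how a network can learn such a model from noisy gradients, and their main result (Theorem~4 there) bounds the error that each agent incurs afterwards. Its proof applies the Hanson--Wright inequality to the joint trajectory of all agents, perturbs a matrix inverse, expands powers of a sum of noncommuting matrices, and compares the iteration with a three-dimensional linear system. That system must then be shown to be stable, a verification that their supplement omits.

In this paper we prove the same bound by a more direct route. The main step concerns gradient tracking. We exhibit a weighted sum $V_t$ of its three errors and a bound $S_t$ on the length of a step. The change in the gradients adds at most $\alpha LS_t$ to $V_t$, while mixing and descent remove at least $\frac43\alpha LS_t$. Hence $V_t$ contracts, up to the drift of the forecasts. For identification, we treat sampling and consensus noise together, in one chi-square computation with the actual consensus weights, and use the estimating equation in place of inverse perturbation. For forecasting, a change of norm replaces the expansion of matrix powers. We use no lemma of the original paper, and nothing beyond textbook linear algebra and probability.

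\paragraph{Related work.}
The model, the algorithm, and the form of all four statements below are due to \citet{TR26}, who build on the single-agent analysis of \citet{TPR26}. We keep their error decompositions and their elementary estimates of the window bias and of the covariance of the data, which we derive again in full. Gradient tracking in the form used here is due to \citet{Xu15}. Its linear convergence is usually obtained from a small-gain theorem \citep{NOS17,NOSU16} or from the spectral radius of a comparison matrix \citep{QL18}, an approach that extends to moving minimizers \citep{Not23}. Our three one-step inequalities are the standard ones of the latter approach. Lyapunov functions for gradient tracking are also known: \citet{Alg26}, for example, uses a quadratic one for a variant of the recursion, with convex local costs and a different step-size condition. Our contribution here is a choice of weights, on unsquared errors, for which the two step-size conditions of \citet{TR26} give contraction at once, with only the total cost convex. The chi-square computation is classical \citep[see][]{LM00,Mos21}, as are the use of the estimating equation for instrumental variables \citep{SS83} and the adapted norm \citep{RS60}.

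We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $\rms Z:=(\E\norm Z^2)^{1/2}$. The symbols $\sigma_{\min}$, $\lmin$, $\lmax$, and $\rho(\cdot)$ denote the least singular value, the extreme eigenvalues, and the spectral radius, and $\col$ stacks vectors.

\section{Problem setup}\label{sec:problem}

Agents $i=1,\dots,m$ seek the minimizer $x^*(t)\in\R^n$ of $F(\cdot,\theta(t))$, where
\[
F(x,\theta):=\sum_{i=1}^mf_i(x,\theta_i),\qquad f_i(x,\theta_i):=f_i^0(x)+g_i(x)^\T\theta_i,\qquad \theta:=\col(\theta_1,\dots,\theta_m).
\]
The maps $f_i^0$ and $g_i$ are known and of class $C^2$. Put $C_i(x):=\partial g_i^\T/\partial x\in\R^{n\times p}$, $\Gamma_i:=\sup_x\norm{C_i(x)}$, and $\Gamma:=\max_i\Gamma_i$. The hidden parameters and the gradient oracle obey
\[
\theta_i(t+1)=A\theta_i(t)+w_i(t),\qquad y_i(x,t)=\nabla f_i^0(x)+C_i(x)\theta_i(t)+v_i(t),
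\]
with $A$ unknown, $w_i(t)\sim\mc N(0,Q_i)$, $v_i(t)\sim\mc N(0,R_i)$, and $R_i\succ0$. All noises and initial parameters are mutually independent.

\paragraph{Data collection:}
The oracle answers only for $t<N$. At each such time agent $i$ queries a point $x_i^{\mathrm e}(t)$ fixed in advance and subtracts the known term. It thus records $\tilde y_i(t)=C_{i,t}\theta_i(t)+v_i(t)$, where $C_{i,t}:=C_i(x_i^{\mathrm e}(t))$. The assumptions are those of \citet{TR26}:
\begin{itemize}
\item[(A1)] For some $0<\mu\le L$ and a set $\Theta=\prod_i\Theta_i$ that contains every $\theta(t)$, we have $\nabla_x^2F(x,\theta)\succeq\mu I$ and $\norm{\nabla_x^2f_i(x,\theta_i)}\le L$ for all $i$, $x\in\R^n$, and $\theta\in\Theta$.
\item[(A2)] $A$ is invertible, $\rho(A)<1$, and each pair $(A,Q_i^{1/2})$ is controllable.
\item[(A3)] The exploration points are bounded, and for some $k_0\ge\lceil p/n\rceil$ and $\alpha_0>0$ we have $\sum_{j<k_0}C_{i,t+j}^\T C_{i,t+j}\succeq\alpha_0I$ for all $i$ and $0\le t\le N-k_0$.
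\item[(A4)] The mixing matrix $W$ is symmetric and doubly stochastic. Its positive entries are those on the diagonal and on the edges of a connected communication graph.
\end{itemize}

By (A4), $\norm W=1$ and $\sigma:=\norm{W-J}<1$, where $J:=\ones\ones^\T/m$. By (A2), we may fix $C_\rho\ge1$ and $\rho_A\in(\rho(A),1)$ with $\norm{A^j}\le C_\rho\rho_A^j$ for all $j\ge0$, and $\Sigma_i:=\sum_{l\ge0}A^lQ_i(A^l)^\T\succ0$. As in the original analysis, the parameters are stationary, $\theta_i(t)\sim\mc N(0,\Sigma_i)$, so that $\rms{\theta_i(t)}=B_i:=\sqrt{\trace\Sigma_i}$. Iterating the dynamics gives
\begin{equation}\label{eq:prop}
\theta_i(t+j)=A^j\theta_i(t)+\zeta_i(t,j),\qquad
\rms{\zeta_i(t,j)}^2=\sigma_{j,i}^2:=\trace\sum_{l<j}A^lQ_i(A^l)^\T\le B_i^2,
\end{equation}
where $\zeta_i(t,j)$ is centered and independent of $\theta_i(t)$.

Since $\theta(t)$ has a positive density, $\Theta$ is dense, and the Hessian bounds of (A1) extend by continuity to every $\theta$. The Hessian of $f_i$ is then a bounded affine function of $\theta_i$, so $C_i$ is constant and $\Gamma_i<\infty$. We therefore take $\Theta=\R^{mp}$, which makes (A1) available for the forecasts. We make no other use of the constancy of $C_i$ (see Section~\ref{sec:scope}).

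Let $x^*(\theta)$ minimize $F(\cdot,\theta)$ and let $C:=[C_1\cdots C_m]$. At the point $x^*(\theta)$, the $\mu$-strongly convex function $F(\cdot,\theta')$ has gradient $C(x^*(\theta))(\theta'-\theta)$. Therefore
\begin{equation}\label{eq:lip}
\norm{x^*(\theta')-x^*(\theta)}\le L_*\norm{\theta'-\theta},\qquad L_*:=\mu^{-1}\sup_{\theta\in\Theta}\norm{C(x^*(\theta))}.
\end{equation}

\section{Cooperative identification and tracking}

We recall the three steps of Algorithm~1 of \citet{TR26}.

\paragraph{Step 1 (Local reconstruction):}
Fix a window length $k\ge k_0$. For $0\le t\le N-k$, let $\bar C_{i,t}:=\col(C_{i,t+j})_{j<k}$, $\bar R_i:=I_k\otimes R_i$, and
\[
\tth_i(t):=K_{i,t}\col\big(\tilde y_i(t+j)\big)_{j<k},\qquad
K_{i,t}:=(\bar C_{i,t}^\T\bar R_i^{-1}\bar C_{i,t})^{-1}\bar C_{i,t}^\T\bar R_i^{-1}.
\]
Because $K_{i,t}\bar C_{i,t}=I$, we have $\tth_i(t)=\theta_i(t)+\eta_i(t)+\beta_i(t)$, with noise and bias
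\begin{equation}\label{eq:decomp}
\eta_i(t):=K_{i,t}\col\big(v_i(t+j)\big)_{j<k},\qquad
\beta_i(t):=K_{i,t}\col\big(C_{i,t+j}(\theta_i(t+j)-\theta_i(t))\big)_{j<k}.
\end{equation}

\paragraph{Step 2 (Cooperative identification):}
Let $T:=N-2k$. Each agent forms two moments, indexed by $j\in\{0,1\}$, averages them for $\tau$ rounds, and solves for the dynamics:
\[
\hat M_{j,i}:=\frac1T\sum_{t=k}^{N-k-1}\tth_i(t+j)\tth_i(t-k)^\T,\qquad
\hat M_j^{(i)}:=\sum_l(W^\tau)_{il}\hat M_{j,l},\qquad
\Ai:=\hat M_1^{(i)}\big(\hat M_0^{(i)}\big)^{-1}.
\]

\paragraph{Step 3 (Network optimization):}
For $t\ge N$ the forecasts are $\hth_i(t):=(\Ai)^{t-N+k}\tth_i(N-k)$, and $\hat x^*(t):=x^*(\hth(t))$. Set $\gamma_i(t):=y_i(x_i(t),t)$ for $t<N$ and $\gamma_i(t):=\nabla_xf_i(x_i(t),\hth_i(t))$ for $t\ge N$. We stack the agents' vectors and let $W$ and $J$ act blockwise. From a fixed $x(0)$ and $s(0)=\gamma(0)$, the network runs
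\begin{equation}\label{eq:gt}
x(t+1)=W\big(x(t)-\alpha s(t)\big),\qquad s(t+1)=W\big(s(t)+\gamma(t+1)-\gamma(t)\big).
\end{equation}

\section{Main results}

For $t\ge N$, inequality~\eqref{eq:lip} separates the error of the iteration from that of the forecasts:
\begin{equation}\label{eq:split}
\norm{x_i(t)-x^*(t)}\le\norm{x_i(t)-\hat x^*(t)}+L_*\sum_j\norm{\hth_j(t)-\theta_j(t)}.
\end{equation}
With $t_0:=N-k$ and $H:=t-t_0$, identity~\eqref{eq:prop} gives
\begin{equation}\label{eq:fdec}
\hth_j(t)-\theta_j(t)=\underbrace{\big((\hat A^{(j)})^H-A^H\big)\tth_j(t_0)}_{\text{identification}}
+\underbrace{A^H\big(\tth_j(t_0)-\theta_j(t_0)\big)}_{\text{reconstruction}}
-\underbrace{\zeta_j(t_0,H)}_{\text{process noise}}.
\end{equation}
The next two subsections bound these terms. The statements are numbered as in the original paper and are proved in Appendix~\ref{sec:supp}.

\subsection{Reconstruction and cooperative identification}

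Put $\alpha_{k,i}:=\lfloor k/k_0\rfloor\alpha_0/\lmax(R_i)$ and $\chi_i^2:=2k_0\lmax(R_i)/(\alpha_0\lmin(R_i))$.

\begin{lemma}[Reconstruction error]\label{lem:rec}
Under (A2)--(A3), for all $i$ and $0\le t\le N-k$, we have $\norm{K_{i,t}}^2\le\chi_i^2/k$ and
\begin{align*}
\rms{\beta_i(t)}&\le\ebeta_i:=\Gamma_iC_\rho\chi_i\Big(\tfrac k{\sqrt3}\norm{A-I}B_i+\sqrt{\tfrac k2\trace Q_i}\Big),\\
\rms{\tth_i(t)-\theta_i(t)}&\le\ew_i:=\sqrt{p/\alpha_{k,i}}+\ebeta_i .
\end{align*}
In particular, $\rms{\tth_i(t)}\le B_i':=B_i+\ew_i$.
\end{lemma}

Let $M_{j,i}:=\E\hat M_{j,i}$, and let $\bar M_j$, $\bar\Sigma$, $\bar Q$ be the averages of $M_{j,i}$, $\Sigma_i$, $Q_i$ over the agents. The identification error depends on a margin, a heterogeneity, and a variance scale:
\[
\nu_k:=\sigma_{\min}(A^k\bar\Sigma)>0,\qquad D_M:=\max_{j,i}\norm{M_{j,i}-\bar M_j},\qquad
\cv:=\max_i\chi_i^2\Big(\frac{2C_\rho\Gamma_i^2B_i^2}{1-\rho_A}+\lmax(R_i)\Big).
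\]
Fix any $c\ge4p\,\cv\sqrt{1+\log_2p}$, and put
\[
\epsm:=c\,(m^{-1/2}+\sigma^\tau)\sqrt{\log(4m/\delta)/N}+\sqrt m\,\sigma^\tau D_M .
\]

\begin{theorem}[Identification error]\label{thm:id}
Assume (A2)--(A4), $\delta\in(0,1/2]$, $N\ge4k+4\log(8mp^2/\delta)$, $\norm{\bar M_0-A^k\bar\Sigma}\le\nu_k/2$, and $\epsm\le\nu_k/8$. On an event $\mc E_\delta$ of probability at least $1-\delta$, every $\Ai$ is well defined and
\begin{equation}\label{eq:e0}
\norm{\Ai-A}\le\epsilon_0:=\frac{\norm{\bar M_1-A\bar M_0}+(1+\norm A)\epsm}{\nu_k/2-\epsm}.
\end{equation}
Moreover, with the constants in~\eqref{eq:const}, which do not depend on $N$, $\tau$, or $\delta$,
\[
\epsilon_0\le\eid:=C_A(1+\sqrt m\sigma^\tau)\sqrt{\frac{\log(4m/\delta)}{mN}}+C_W\sqrt m\,\sigma^\tau D_M+C_B\Big(k\norm{A-I}+\sqrt{k\trace\bar Q}\Big).
\]
\end{theorem}

\subsection{Tracking}

Let $\bar x(t)$ and $\bar s(t)$ be the averages of the $x_i(t)$ and of the $s_i(t)$. For $t\ge N$ define
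\[
a_t:=\norm{(I-J)x(t)},\qquad b_t:=\sqrt m\,\norm{\bar x(t)-\hat x^*(t)},\qquad c_t:=\norm{(I-J)s(t)},
\]
the error vector $e_t:=(a_t,b_t,c_t)$, and the drift $d_t:=\norm{\hth(t+1)-\hth(t)}$. With $\kappa:=mL/\mu\ge1$ and $h:=\alpha L$, the quantity that contracts is
\begin{equation}\label{eq:V}
V_t:=(1-\sigma)\,a_t+\tfrac43\kappa h\,b_t+\alpha\,c_t .
\end{equation}

\begin{lemma}[Gradient tracking]\label{lem:gt}
Assume (A1)--(A4) and $0<\alpha\le\min\big\{\frac{(1-\sigma)^2}{4L},\frac1{(\kappa+1)L}\big\}$. Put
\[
\rgt:=1-\frac{\alpha\mu}{4m}\in(0,1),\qquad G:=2\sqrt m\,L_*+\alpha\Gamma,\qquad \cgt:=\frac{\max\{2+\alpha,G\}}{h}.
\]
For every sequence of forecasts and all $t\ge N$, we have $V_{t+1}\le\rgt V_t+Gd_t$. Consequently, for every agent $i$,
\begin{equation}\label{eq:gtbound}
\norm{x_i(t)-\hat x^*(t)}\le\cgt\Big(\rgt^{\,t-N}\norm{e_N}+\sum_{q=N}^{t-1}\rgt^{\,t-1-q}d_q\Big).
\end{equation}
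\end{lemma}

We can now state the main theorem. We write $\Ed Z:=\E[Z\,\mathbb I_{\mc E_\delta}]$.

\begin{theorem}[Distributed tracking error]\label{thm:main}
Assume the hypotheses of Theorem~\ref{thm:id} and Lemma~\ref{lem:gt}. Take any $\epsilon\ge\epsilon_0$, for instance $\epsilon=\eid$, and put
\[
\hat\rho:=\rho_A+C_\rho\epsilon,\qquad\rho_\star:=\max\{\rgt,\hat\rho\},\qquad U_N:=(\norm{A-I}+\epsilon)\sum_jB_j' .
\]
Then $\Ed\norm{e_N}<\infty$, and for all $i$ and $t\ge N$,
\begin{equation}\label{eq:main}
\Ed\norm{x_i(t)-x^*(t)}\le\cgt\rgt^{\,t-N}\Ed\norm{e_N}+\cgt C_\rho\hat\rho^{\,k}(t-N)\rho_\star^{\,t-N-1}U_N+L_*\sum_j\ef_j ,
\end{equation}
where, with $H=t-N+k$,
\begin{equation}\label{eq:fore}
\Ed\norm{\hth_j(t)-\theta_j(t)}\le\ef_j:=C_\rho^2H\hat\rho^{\,H-1}B_j'\,\epsilon+C_\rho\rho_A^H\ew_j+\sigma_{H,j}.
\end{equation}
\end{theorem}

\section{Comparison with the original statement}

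Theorem~4 of \citet{TR26} is the case $\epsilon=\eid$ of Theorem~\ref{thm:main}, with the additional hypothesis $\hat\rho<1$ and with $\rgt$ and $\cgt$ unspecified. This section checks that nothing has been lost. It is not used in the proofs.

\subsection{Constants}

The formulas for $\ew_i$, $\cv$, $C_A$, $C_W$, and $C_B$ are the original ones. The original supplement takes
\[
c=2p\,\cv\sqrt{(1+\log_2p)/\chw},\qquad N\ge4k+\chw^{-1}\log(8mp^2/\delta),
\]
where $\chw$ is the absolute constant in the Hanson--Wright inequality \citep{RV13} for standard Gaussian variables $\xi_l$. That inequality, applied to $r^{-1/2}\sum_{l\le r}(\xi_l^2-1)$ as $r\to\infty$, bounds the tails of $\mc N(0,2)$ by $2e^{-\chw s^2}$. Hence $\chw\le1/4$, and our conditions on $c$ and $N$ admit the original choices.

\subsection{Hypotheses}\label{sec:scope}

There is a reason to drop the hypothesis $\hat\rho<1$ and to allow $\epsilon<\eid$. With the value of $C_B$ given in the original supplement and repeated in~\eqref{eq:const}, the inequality $\rho_A+C_\rho\eid<1$ never holds. Indeed, (A3) gives $\alpha_0\le k_0\Gamma_i^2$, so $\Gamma_i\chi_i\ge\sqrt2$. Applying $\bar\Sigma(A^\T)^k$ to a unit eigenvector of $A^\T$ gives $\nu_k\le\norm{\bar\Sigma}\le\max_iB_i^2$. Thus $C_B\ge2\sqrt{2/3}>1$, and
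\[
\eid\ge\norm{A-I}\ge1-\rho(A)>1-\rho_A .
\]
The radius $\epsilon_0$ does not have this defect. For example, if $k=k_0=1$, then $\beta_i=0$, so $\bar M_0=A\bar\Sigma$ and $\bar M_1=A\bar M_0$. In this case $\epsilon_0\to0$ as $N,\tau\to\infty$, and Theorem~\ref{thm:main} applies with $\hat\rho<1$.

We saw in Section~\ref{sec:problem} that (A1), read literally, forces $g_i$ to be affine. The tension between Gaussian parameters and a restricted set $\Theta$ is noted by \citet[Remark~1]{TPR26}. Our proof also covers nonaffine $g_i$. Suppose that $\Gamma<\infty$ and that the Hessian bounds hold on a set $\Theta$ which the parameters may leave. Then the same argument gives~\eqref{eq:main}, with both expectations further restricted to the event that $\theta(t),\hth(N),\dots,\hth(t)\in\Theta$. Stationarity is not essential either: any centered Gaussian $\theta_i(0)$ is allowed if $B_i$ is replaced by $\sup_t\rms{\theta_i(t)}$.

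\section{Conclusion}

We proved the tracking bound of \citet{TR26} from first principles. The analysis of the network iteration reduces to one scalar inequality, with the explicit rate $1-\alpha\mu/(4m)$. The statistical analysis reduces to one Chernoff bound and the equation that defines the estimator. An explicit estimate of $\norm{\bar M_1-A\bar M_0}$ sharp enough to certify stable forecasts for windows $k\ge2$ is left open.

\appendix
\section{Supplementary material}\label{sec:supp}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\paragraph{Proof of Lemma~\ref{lem:rec}:}
We drop the index $i$. Applying (A3) to $\lfloor k/k_0\rfloor$ disjoint blocks of the window gives $\bar C_t^\T\bar R^{-1}\bar C_t\succeq\alpha_kI$. Hence $K_t$ is well defined, and $\eta(t)$ has covariance
\[
K_t\bar RK_t^\T=(\bar C_t^\T\bar R^{-1}\bar C_t)^{-1}\preceq I/\alpha_k .
\]
Taking traces gives $\rms{\eta(t)}^2\le p/\alpha_k$. Taking norms and using $\lfloor k/k_0\rfloor\ge k/(2k_0)$ gives $\norm{K_t}^2\le\chi^2/k$. Next, $\norm{A^j-I}=\norm{(A-I)\sum_{l<j}A^l}\le C_\rho j\norm{A-I}$ and $\sigma_j^2\le C_\rho^2j\trace Q$. So \eqref{eq:prop} and~\eqref{eq:decomp} yield
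\[
\rms{\beta(t)}^2\le\frac{\chi^2\Gamma^2C_\rho^2}{k}\sum_{j<k}\big(j^2\norm{A-I}^2B^2+j\trace Q\big)\le(\ebeta)^2 .
\]
The remaining claims follow from the triangle inequality. \qed

\paragraph{Proof of Theorem~\ref{thm:id}:}

\emph{(i) One agent:} Fix $l$. By~\eqref{eq:prop}, the covariance of $\col(\tilde y_l(t))_{t<N}$ has blocks of norm at most $\Gamma_l^2B_l^2C_\rho\rho_A^{|t-t'|}$, plus $\lmax(R_l)$ on the diagonal. Its norm is at most the largest row sum of these bounds, and so at most $\cv/\chi_l^2$. Each measurement lies in at most $k$ windows, so Lemma~\ref{lem:rec} gives $\sum_t\norm{\tth_l(t)}^2\le\chi_l^2\sum_t\norm{\tilde y_l(t)}^2$. We can therefore write $\col(\tth_l(t))_{t\le N-k}=\sqrt{\cv}\,\Phi\xi$, with $\xi$ standard Gaussian and $\norm\Phi\le1$.

A given entry of $(T/\cv)\hat M_{j,l}$ equals $\xi^\T\Phi_1^\T\Phi_2\xi$, where each of $\Phi_1,\Phi_2$ consists of $T$ distinct rows of $\Phi$. The eigenvalues $\lambda_r$ of the symmetric part of $\Phi_1^\T\Phi_2$ satisfy $|\lambda_r|\le1$ and $\sum_r\lambda_r^2\le\norm{\Phi_2}_F^2\le T$. The centered entry $Z_l$ has the law of $\sum_r\lambda_r(\xi_r^2-1)$. For $|u|\le1/4$,
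\[
\log\E e^{u(\xi_1^2-1)}=-u-\tfrac12\log(1-2u)=\sum_{q\ge2}\frac{(2u)^q}{2q}\le8u^2\sum_{q\ge2}\frac{2^{-q}}q=(8\log2-4)u^2\le1.6\,u^2 ,
\]
and hence $\E e^{uZ_l}\le e^{1.6Tu^2}$.

\emph{(ii) The network:} Let $\omega$ be row $i$ of $W^\tau$. Since the agents are independent, $Z:=\sum_l\omega_lZ_l/\norm\omega$ also satisfies $\E e^{uZ}\le e^{1.6Tu^2}$ for $|u|\le1/4$. Put $\ell:=\log(4mp^2/\delta)$. The hypothesis on $N$ gives $T\ge4\ell$ and $T\ge N/2$. Markov's inequality with $u=\pm\sqrt{\ell/(4T)}$ gives
\[
\Prob\big(|Z|>2.8\sqrt{T\ell}\,\big)\le2e^{0.4\ell-1.4\ell}=\delta/(2mp^2).
\]
Let $\mc E_\delta$ be the event that $|Z|\le2.8\sqrt{T\ell}$ for all $2mp^2$ choices of $i$, $j$, and the entry. Then $\Prob(\mc E_\delta)\ge1-\delta$. On this event, since $2.8\sqrt2<4$ and $\ell\le(1+\log_2p)\log(4m/\delta)$,
\[
\Big\lVert\sum_l\omega_l(\hat M_{j,l}-M_{j,l})\Big\rVert\le2.8\,p\,\cv\norm\omega\sqrt{\ell/T}\le c\,\norm\omega\sqrt{\log(4m/\delta)/N}.
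\]
Now $\norm{\omega-\ones/m}\le\norm{W^\tau-J}\le\sigma^\tau$. Thus $\norm\omega\le m^{-1/2}+\sigma^\tau$, and the matrix $\sum_l\omega_lM_{j,l}-\bar M_j=\sum_l(\omega_l-\frac1m)(M_{j,l}-\bar M_j)$ has norm at most $\sqrt m\sigma^\tau D_M$. So $E_j:=\hat M_j^{(i)}-\bar M_j$ satisfies $\norm{E_j}\le\epsm$ on $\mc E_\delta$.

\emph{(iii) The estimating equation:} On $\mc E_\delta$ we have $\sigma_{\min}(\hat M_0^{(i)})\ge\nu_k/2-\epsm>0$ and
\[
(\Ai-A)\hat M_0^{(i)}=(\bar M_1-A\bar M_0)+E_1-AE_0 ,
\]
which proves~\eqref{eq:e0}. To compare $\epsilon_0$ with $\eid$, write
\[
\tth_l(t+1)-A\tth_l(t)=\big[w_l(t)+\eta_l(t+1)-A\eta_l(t)\big]+\beta_l(t+1)-A\beta_l(t).
\]
The bracket is centered and independent of $\tth_l(t-k)$, which uses only data from before time $t$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:rec} therefore give $\norm{\bar M_1-A\bar M_0}\le\eb:=\frac{1+\norm A}m\sum_l\ebeta_lB_l'$. Consequently,
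\[
\epsilon_0\le\frac{\eb+(1+\norm A)\epsm}{\nu_k/2-\epsm}=\frac{1+\norm A+2\eb/\nu_k}{\nu_k/2-\epsm}\,\epsm+\frac{2\eb}{\nu_k}\le\eid .
\]
The last step uses $\epsm\le\nu_k/8$, $\frac1m\sum_l\sqrt{\trace Q_l}\le\sqrt{\trace\bar Q}$, and the constants
\begin{equation}\label{eq:const}
\begin{gathered}
C_W:=\frac8{3\nu_k}\Big(1+\norm A+\frac{2\eb}{\nu_k}\Big),\qquad C_A:=c\,C_W,\\
C_B:=\frac{2(1+\norm A)C_\rho}{\nu_k}\,\max_l(\Gamma_l\chi_lB_l')\,\max\Big\{\frac{\max_lB_l}{\sqrt3},\frac1{\sqrt2}\Big\}.
\end{gathered}
\end{equation}
This completes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem:gt}:}

\emph{(i) One step:} Averaging~\eqref{eq:gt} over the agents gives $\bar x(t+1)=\bar x(t)-\alpha\bar s(t)$ and, by induction from $t=0$, $\bar s(t)=\frac1m\sum_i\gamma_i(t)$. For $t\ge N$, evaluate these gradients at $\bar x(t)$ instead of $x_i(t)$ and call the resulting error $r_t$. By (A1),
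\[
\bar s(t)=P_t\big(\bar x(t)-\hat x^*(t)\big)+r_t,\qquad (L/\kappa)I\preceq P_t\preceq LI,\qquad\sqrt m\,\norm{r_t}\le La_t ,
\]
where $P_t$ is the mean of $\frac1m\nabla_x^2F(\cdot,\hth(t))$ on the segment from $\hat x^*(t)$ to $\bar x(t)$. In particular, $\alpha\norm{Js(t)}\le h(a_t+b_t)$. Since
\[
x(t+1)-x(t)=(W-I)(I-J)x(t)-\alpha Js(t)-\alpha W(I-J)s(t),
\]
the step has length at most
\[
S_t:=(2+h)a_t+hb_t+\alpha c_t ,
\]
and so $\norm{\gamma(t+1)-\gamma(t)}\le LS_t+\Gamma d_t$. Using $(I-J)W=(W-J)(I-J)$ for the two disagreements, and $\norm{I-\alpha P_t}\le1-h/\kappa$ with~\eqref{eq:lip} for the average, we obtain
\begin{align*}
a_{t+1}&\le\sigma(a_t+\alpha c_t),\\
b_{t+1}&\le(1-h/\kappa)b_t+ha_t+\sqrt m\,L_*d_t,\\
\alpha c_{t+1}&\le\sigma\alpha c_t+hS_t+\alpha\Gamma d_t .
\end{align*}

\emph{(ii) Contraction:} Add these inequalities with weights $1-\sigma$, $\frac43\kappa h$, and $1$. The two step-size conditions say exactly that $(1-\sigma)^2\ge4h$ and $\kappa h\le1-h$. Therefore
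\begin{align*}
V_{t+1}-V_t&\le-(1-\sigma)^2(a_t+\alpha c_t)+\tfrac43h(\kappa ha_t-hb_t)+hS_t+Gd_t\\
&\le-\tfrac43h\big[(2+h)a_t+hb_t+3\alpha c_t\big]+hS_t+Gd_t\\
&\le-\tfrac13hS_t+Gd_t .
\end{align*}
Comparing coefficients shows that $V_t\le\frac43\kappa S_t$. Hence $V_{t+1}\le(1-\frac h{4\kappa})V_t+Gd_t=\rgt V_t+Gd_t$. Iterating this from time $N$ gives~\eqref{eq:gtbound}, because $\norm{x_i(t)-\hat x^*(t)}\le a_t+b_t\le V_t/h$ and $V_N\le a_N+\frac43b_N+\alpha c_N\le(2+\alpha)\norm{e_N}$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}:}

\emph{(i) Forecasts:} The norm $|z|:=\sup_{q\ge0}\rho_A^{-q}\norm{A^qz}$ satisfies $\norm z\le|z|\le C_\rho\norm z$. Its operator norm is thus within a factor $C_\rho$ of the spectral norm, and $|A|\le\rho_A$. On $\mc E_\delta$, each $\hat A=\hat A^{(j)}$ has $|\hat A-A|\le C_\rho\epsilon$, and so $|\hat A|\le\hat\rho$. With $\hat A^H-A^H=\sum_{q<H}\hat A^q(\hat A-A)A^{H-1-q}$, this gives
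\begin{equation}\label{eq:pow}
\norm{\hat A^q}\le C_\rho\hat\rho^{\,q}\quad(q\ge0),\qquad\norm{\hat A^H-A^H}\le C_\rho^2H\hat\rho^{\,H-1}\epsilon .
\end{equation}
Take norms and then $\Ed$ in~\eqref{eq:fdec}. Since $\Ed\norm\cdot\le\rms\cdot$, the bound~\eqref{eq:fore} follows from \eqref{eq:pow}, Lemma~\ref{lem:rec}, and~\eqref{eq:prop}.

\emph{(ii) Tracking:} For $q\ge N$ we have $\hth_j(q+1)-\hth_j(q)=\hat A^{q-N+k}(\hat A-I)\tth_j(t_0)$, so $\Ed d_q\le C_\rho\hat\rho^{\,q-N+k}U_N$ by~\eqref{eq:pow}. After taking $\Ed$, each of the $t-N$ terms of the sum in~\eqref{eq:gtbound} is therefore at most $C_\rho\hat\rho^{\,k}\rho_\star^{\,t-N-1}U_N$. Substituting \eqref{eq:gtbound} and~\eqref{eq:fore} into~\eqref{eq:split} proves~\eqref{eq:main}.

\emph{(iii) Finiteness:} Fix $\theta^\circ\in\Theta$. The gradients grow at most linearly,
\[
\norm{\nabla_xf_i(x,\theta_i)}\le\norm{\nabla_xf_i(0,\theta_i^\circ)}+L\norm x+\Gamma\norm{\theta_i-\theta_i^\circ},
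\]
and so does $x^*(\cdot)$, by~\eqref{eq:lip}. After $N$ steps of~\eqref{eq:gt}, $\norm{e_N}$ is thus at most a deterministic constant times $1+\norm{\hth(N)}+\sum_i\sum_{t<N}(\norm{\theta_i(t)}+\norm{v_i(t)})$. This is integrable on $\mc E_\delta$ by \eqref{eq:pow} and Lemma~\ref{lem:rec}. \qed

\end{document}
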